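# OPTIMAL QUADRATURES FOR THE DECISIONS OF STOCHASTIC LINEAR PROGRAMS WITH FIXED MATRICES

Claude

*Autonomous unpublished manuscript*

We consider two-stage and multistage stochastic linear programs with fixed matrices, bounded polyhedral decision sets, bounded random costs, random right-hand sides and relatively complete recourse. For every distribution there are quadratures, with $n$ nodes per conditional distribution, whose sets of optimal decisions lie within $Cn^{-1/p}$ of the true ones, uniformly in the state and the current cost vector. Here $p$ is the dimension of the state, and $C$ does not depend on the distribution. Neither uniqueness nor a growth condition is assumed. The order is optimal in the worst case, and the statement can fail when one entry of the technology matrix is random.

## 1. INTRODUCTION

This paper determines how accurately the optimal decisions of a stochastic linear program can be recovered from a quadrature with a given number of nodes.

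The program has stages $t=0,\dots,T$. Before stage $t\ge1$ we observe a random vector $s_t$ in a Borel subset $S_t$ of a Euclidean space. Let $H_t=S_1\times\dots\times S_t$ be the set of histories $h_t=(s_1,\dots,s_t)$, with $H_0$ a single point. The conditional distribution of $s_t$ is a Borel transition probability $m_t(\cdot\mid h)$, $h\in H_{t-1}$. The problem is to minimize

$$\mathsf E\sum_{t=0}^T q_t(h_t)\cdot x_t(h_t) \tag{1.1}$$

over Borel policies satisfying almost surely

$$x_t\in X_t=\{x\mid D_tx\ge d_t\}\quad(t\ge0),\qquad A_tx_{t-1}+W_tx_t\ge b_t(h_t)\quad(t\ge1). \tag{1.2}$$

The real matrices $A_t,W_t,D_t$ and the vectors $d_t$ are fixed. We assume the following.

A 1) The sets $X_t$ are nonempty and bounded. The functions $q_t,b_t$ are Borel, and the $q_t$ are bounded.

A 2) For all $t\ge1$, $h_t\in H_t$ and $x_{t-1}\in X_{t-1}$, some $x_t$ satisfies (1.2).

Earlier decisions affect stage $t$ only through the *state* $z=A_tx_{t-1}$, which lies in the polytope $Z_t=A_tX_{t-1}$. Put

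$$p=\max_t\dim Z_t\le\max_t\operatorname{rank}A_t .$$

We exclude the trivial case $p=0$.

For $T=1$ this is the problem of Lepp [9]. He poses it in a space of Riemann integrable functions, so that a policy can be compared with a discrete solution at the quadrature nodes in the maximum norm. His results are qualitative and concern convergence of optimal values and discrete compactness of solutions. Compactness requires a choice among solutions, since with zero recourse cost every feasible recourse is optimal. We therefore compare solution sets, in the same norm, and ask how many nodes a prescribed accuracy requires.

Much of the later theory concerns objective values. This includes quantization [12], problem-based scenario generation [6] and multistage stability [5]. For solutions there are qualitative convergence theorems [3], [11]. Rates for solutions are usually deduced from strong convexity or a growth condition [16], [17]. The growth constant depends on the distribution and may vanish, so these rates give no number of scenarios that suffices for all distributions. Exact finite quantizations exist when the constraint data are finitely supported [4].

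We measure the error of a quadrature by the Hausdorff distance between the true and the discrete sets of optimal decisions, maximized over stages, histories, states and current cost vectors. One quadrature must thus reproduce the whole feedback law. For $T=1$ it must serve all first-stage costs at once. We prove the following.

* Under A 1) and A 2), $n$ nodes per conditional distribution achieve the error $Cn^{-1/p}$. The constant depends only on the matrices and the sets $X_t$ (Theorem 3.1). The same order holds for whole policies at the nodes of the scenario tree (Corollary 3.1).
* For each $p$ and $n$ there is a two-stage program for which every $n$-point quadrature has error at least $\frac14n^{-1/p}$. A single distribution forces this order for all $n$, up to a squared logarithm (Theorem 4.1).
* For two-stage programs with difference constraints and $X_0=[0,1]^r$, the error $Cn^{-1/r}$ is achievable with an absolute constant (Theorem 4.2). In this class the worst-case number of scenarios for a small accuracy $\varepsilon$ is therefore $(\Theta(1)/\varepsilon)^r$.
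* With one random entry in the technology matrix, the error of every finite quadrature can be at least $1$ (Example 4.1).

To our knowledge, no distribution-free rate of this kind, and no matching lower bound, has been published.

The quadratures come from Richter's form [14] of Carathéodory's theorem. We use it to match subgradients of the expected recourse function on a net of states. For general convex functions such matching does not control minimizers. It does so here because of an exchange inequality.

For a single function, this inequality is the familiar one behind proximity theorems in separable convex optimization [7] and behind $L^\natural$-convexity [10]. Maximum-norm estimates independent of the number of scenarios were obtained by Reiman, Wan and Wang [13] for assemble-to-order programs, and by Cslovjecsek et al. [2] for the distance between integer and fractional multistage optima. The Lipschitz dependence on the state that we prove along the way is an estimate of that kind. The new step is Lemma 3.2, which yields an exchange inequality between two functions built from different scenarios and different probabilities.

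Section 2 constructs the quadratures, Section 3 proves the error estimate, and Section 4 treats its optimality.

## 2. DISCRETIZATION OF THE PROGRAM

We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the sum norm, and $\|A\|$ and $d_H$ for the operator norm and Hausdorff distance induced by $|\cdot|$. Also $\alpha^+=\max(\alpha,0)$.

Put $A_{T+1}=0$, $Z_{T+1}=\{0\}$ and $V_{T+1}\equiv0$. For $t=T,\dots,1$ and $z\in Z_t$ define

$$\begin{aligned}
Q_t(z;h)&=\min\{q_t(h)\cdot x+V_{t+1}(A_{t+1}x;h)\mid x\in X_t,\ z+W_tx\ge b_t(h)\}, && h\in H_t,\\
V_t(z;h)&=\int_{S_t}Q_t(z;h,s)\,m_t(\mathrm ds\mid h), && h\in H_{t-1}.
\end{aligned} \tag{2.1}$$

By A 1) and A 2), these functions are bounded, convex and continuous in $z\in Z_t$, and Borel in $h$. We extend them by $+\infty$ outside $Z_t$. For these standard facts, and for the measurable selections used below, see [15, Chapter 14] and [18, Chapter 3].

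For an arbitrary cost vector $c$, the *decision set* at stage $t$ is

$$Y_t(c,z;h)=\operatorname{argmin}\{c\cdot x+V_{t+1}(A_{t+1}x;h)\mid x\in X_t,\ z+W_tx\ge b_t(h)\}. \tag{2.2}$$

At $t=0$ the state and the last constraint are omitted, and we write $Y_0(c)$. All decision sets are nonempty, convex and compact.

Call a Borel policy *pointwise optimal* if

$$x_t(h_t)\in Y_t\big(q_t(h_t),A_tx_{t-1}(h_{t-1});h_t\big)$$

for every $t$ and every history. Such policies exist and solve (1.1)–(1.2). Since the condition holds everywhere, their values at quadrature nodes are meaningful.

**Definition 2.1.** An *$n$-point rule* $\hat m$ assigns to each $t\ge1$ and $h\in H_{t-1}$ a probability measure $\hat m_t(\cdot\mid h)$ concentrated on at most $n$ points of $S_t$, called its nodes. Replacing $m_t$ by $\hat m_t$ throughout (2.1)–(2.2) defines sets $\hat Y_t(c,z;h)$. The *decision error* of the rule is

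$$\operatorname{err}(\hat m)=\sup_{t,\,h,\,z,\,c}\ d_H\big(Y_t(c,z;h),\hat Y_t(c,z;h)\big).$$

Only finite sums occur in the discrete recursion, so the rule need not be measurable in $h$. Starting from $H_0$, its nodes generate a finite scenario tree, on which (1.1)–(1.2) becomes a linear program. The solutions of that program are exactly the policies that are pointwise optimal on the tree with respect to the sets $\hat Y_t$.

**Remark 2.1.** Using the Hausdorff distance imposes no extra demand. Fix $t,z,h$, and suppose only that for each $c$ some point of $Y(c)$ is within $\eta$ of some point of $\hat Y(c)$. Take such points $x_\theta,\hat x_\theta$ for the cost $c-\theta d$, where $\theta>0$. Comparing objective values gives $d\cdot x_\theta\ge\max_{Y(c)}d\cdot x$. Limit points of $\hat x_\theta$ as $\theta\downarrow0$ lie in $\hat Y(c)$. Hence

$$\max_{\hat Y(c)}d\cdot x\ \ge\ \max_{Y(c)}d\cdot x-\eta|d|_1\qquad\text{for all }d .$$

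By separation and symmetry, $d_H(Y(c),\hat Y(c))\le\eta$.

Our condition on a rule involves the true functions $Q_t$. Put

$$U_t(z;h)=\int_{S_t}Q_t(z;h,s)\,\hat m_t(\mathrm ds\mid h).$$

**Definition 2.2.** Let $\varepsilon>0$ and $\delta\ge0$. A rule is *$(\varepsilon,\delta)$-exact* if, for all $t\ge1$ and $h\in H_{t-1}$, every point of $Z_t$ is within $\varepsilon$ of a point $y\in Z_t$ at which there are subgradients

$$\pi\in\partial V_t(y;h),\qquad\pi'\in\partial U_t(y;h),\qquad|\pi-\pi'|_1\le\delta .$$

**Lemma 2.1** (Richter [14]). Given $J$ real functions integrable on a probability space, there is a probability measure on at most $J+1$ points of that space which gives each function the same integral.

**Proposition 2.1.** Let $\rho=\max_t\operatorname{diam}Z_t$ and $n\ge6^p$. There is an $n$-point rule that is $(6\rho n^{-1/p},0)$-exact.

*Proof.* Put $\varepsilon=6\rho n^{-1/p}\le\rho$, and fix $t,h$. In the relative interior of $Z_t$, choose a maximal set $\Gamma$ with pairwise distances greater than $\varepsilon$. Comparing volumes in the affine hull of $Z_t$ gives

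$$\#\Gamma\le(1+2\rho/\varepsilon)^p\le(3\rho/\varepsilon)^p .$$

Every point of $Z_t$ is within $\varepsilon$ of $\Gamma$.

For $y\in\Gamma$, let $\pi(y,s)$ be the subgradient of $Q_t(\cdot\,;h,s)$ at $y$ of least Euclidean norm. It is Borel in $s$ and lies in the linear space parallel to $Z_t$. It is bounded in $s$, because $Q_t$ is bounded on $Z_t$ and $y$ is a relatively interior point.

Apply Lemma 2.1 to the at most $p\,\#\Gamma$ coordinates of these subgradients in that linear space. The resulting measure $\hat m_t(\cdot\mid h)$ has at most

$$(p+1)(3\rho/\varepsilon)^p\le(6\rho/\varepsilon)^p=n$$

nodes. Integrating the subgradient inequality shows that the common integral of $\pi(y,\cdot)$ belongs to both $\partial V_t(y;h)$ and $\partial U_t(y;h)$. □

## 3. CONDITIONS FOR UNIFORM APPROXIMATION OF DECISIONS

A *direction set* is a finite set $N\subset R^d$ with $0\in N=-N$. Put $\|N\|=\max_{a\in N}|a|_1$.

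**Definition 3.1.** Let $\varepsilon,\delta\ge0$. A vector $g$ is *$(N,\varepsilon)$-admissible for $u$* if

$$a\cdot g\le(a\cdot u-\varepsilon)^+\qquad\text{for all }a\in N. \tag{3.1}$$

Functions $f,f':R^d\to(-\infty,+\infty]$ form an *$(N,\varepsilon,\delta)$-pair* if

$$f(z-g)+f'(z'+g)\le f(z)+f'(z')+\delta|g| \tag{3.2}$$

whenever $g$ is $(N,\varepsilon)$-admissible for $z-z'$. We call $f$ *$N$-regular* if $(f,f)$ is an $(N,0,0)$-pair.

The pair property is symmetric in $f,f'$, because $N=-N$. It is preserved when $N$, $\varepsilon$ or $\delta$ is enlarged.

**Lemma 3.1.**

1) Linear functions are $N$-regular. So is $z\mapsto\varphi(a\cdot z)$ for $a\in N$ and convex $\varphi:R\to(-\infty,+\infty]$.

2) The $(N,\varepsilon,\delta)$-pair property is preserved by adding the same $N$-regular function to both members. It is also preserved by averaging a measurable family of pairs, uniformly bounded on a common domain, with respect to a probability measure.

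3) If $(f,f')$ is an $(N,\varepsilon,\delta)$-pair, then $(f\circ A,f'\circ A)$ is an $(A^{\mathrm T}N,\varepsilon,\|A\|\delta)$-pair.

In 4) and 5), let $(f,f')$ be an $(N,\varepsilon,\delta)$-pair in two groups of variables $(z,x)$.

4) The sections $f(z,\cdot)$ and $f'(z',\cdot)$ form an $(N_x,\ \varepsilon+\|N\|\,|z-z'|,\ \delta)$-pair, where $N_x$ consists of the $x$-parts of the vectors in $N$.

5) Suppose that $\inf_xf(\cdot,x)$ and $\inf_xf'(\cdot,x)$ never equal $-\infty$. Then they form an $(N',\varepsilon,\kappa\delta)$-pair, where the direction set $N'$ and the number $\kappa$ depend only on $N$ and the grouping of the variables.

*Proof.* Linear functions give equality in (3.2) with $\delta=0$. For $\varepsilon=0$, the inequalities (3.1) for $a$ and $-a$ say that $a\cdot g$ lies between $0$ and $a\cdot(z-z')$. Convexity of $\varphi$ then proves 1). Assertions 2) and 3) follow directly from the definition. For 4), if $\gamma$ is admissible for $x-x'$ with the stated parameters, then $(0,\gamma)$ is $(N,\varepsilon)$-admissible for $(z-z',x-x')$.

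For 5) it suffices to eliminate one scalar variable $x$ and iterate. Write the members of $N$ as $a=(\alpha,\beta)$ with $\beta\in R$. Let $N'$ contain the vectors $\alpha$ with $(\alpha,0)\in N$. For each two members $a_1,a_2$ with $\beta_1>0>\beta_2$, let it also contain

$$\bar\alpha=\lambda\alpha_1+(1-\lambda)\alpha_2,\qquad\text{where }\lambda\beta_1+(1-\lambda)\beta_2=0 .$$

Let $\kappa$ be the largest of $1$ and the numbers $|\alpha|_1/|\beta|$ with $\beta\ne0$.

Suppose that $g$ is $(N',\varepsilon)$-admissible for $z-z'$. Take any $x,x'$, and put $u=(z-z',x-x')$ and $r_a=(a\cdot u-\varepsilon)^+$. We seek $\gamma\in R$ such that

$$\alpha\cdot g+\beta\gamma\le r_a\qquad\text{for all }a=(\alpha,\beta)\in N. \tag{3.3}$$

The inequalities with $\beta=0$ hold. Each of the others bounds $\gamma$ from above or from below by $(r_a-\alpha\cdot g)/\beta$. An upper and a lower bound are compatible exactly when $\bar\alpha\cdot g\le\lambda r_{a_1}+(1-\lambda)r_{a_2}$. This holds by convexity of the positive part:

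$$\bar\alpha\cdot g\le\big(\bar\alpha\cdot(z-z')-\varepsilon\big)^+\le\lambda r_{a_1}+(1-\lambda)r_{a_2}.$$

Thus (3.3) defines a nonempty closed interval. Since $r_a\ge0$, every upper bound is at least $-\kappa|g|$ and every lower bound is at most $\kappa|g|$. The point $\gamma$ of the interval nearest to zero therefore satisfies $|\gamma|\le\kappa|g|$. Now (3.2) gives

$$f(z-g,x-\gamma)+f'(z'+g,x'+\gamma)\le f(z,x)+f'(z',x')+\kappa\delta|g|.$$

Bound the left side below by the two infima, and then take the infimum over $x,x'$. □

The next lemma turns agreement of subgradients on a net into an inequality on the whole domain.

**Lemma 3.2.** Let $f,f'$ be convex and $N$-regular, with the same domain $Z$, and let $\varepsilon>0$. Suppose that every point of $Z$ is within $\varepsilon$ of a point $y\in Z$ at which there are $\pi\in\partial f(y)$ and $\pi'\in\partial f'(y)$ with $|\pi-\pi'|_1\le\delta$. Then $(f,f')$ is an $(N,3\|N\|\varepsilon,\delta)$-pair.

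*Proof.* We may assume $z,z'\in Z$. Let $g$ be $(N,3\|N\|\varepsilon)$-admissible for $u=z-z'$. Regularity of $f$ shows that $z-g$ and $z'+g$ lie in $Z$. Choose a positive integer $k\ge2|g|/\varepsilon$, put $\gamma=g/k$, and define

$$z_i=z-g+(i+1)\gamma,\qquad z_i'=z'+i\gamma,\qquad i=0,\dots,k-1 .$$

These points lie in $Z$, and $z_i-z_i'=u-g+\gamma$.

Fix $i$. Choose $y,\pi,\pi'$ as in the hypothesis, with $y$ within $\varepsilon$ of $(z_i+z_i')/2$. If $a\in N$ and $a\cdot g>0$, admissibility gives $a\cdot(u-g)\ge3\|N\|\varepsilon$. Both $a\cdot(z_i-y)$ and $a\cdot(y-z_i')$ are then at least

$$\tfrac12\,a\cdot(u-g+\gamma)-\|N\|\varepsilon\ \ge\ \tfrac12\|N\|\varepsilon\ \ge\ a\cdot\gamma .$$

Vectors $a$ with $a\cdot g\le0$ impose no restriction. Hence $\gamma$ is $(N,0)$-admissible for both $z_i-y$ and $y-z_i'$. Regularity and the subgradient inequalities give

$$f(z_i-\gamma)-f(z_i)\le f(y)-f(y+\gamma)\le-\pi\cdot\gamma,$$

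$$f'(z_i'+\gamma)-f'(z_i')\le f'(y)-f'(y-\gamma)\le\pi'\cdot\gamma .$$

The two right-hand sides add up to at most $\delta|g|/k$. On summing over $i$, the left-hand sides telescope, and we obtain (3.2). □

We use Hoffman's theorem [8] in the following form. For each finite $N$ there is $\Lambda(N)<\infty$ with this property: if a system $a\cdot g\le r_a$ $(a\in N)$ is solvable, and $u$ violates each inequality by at most $\varepsilon$, then some solution is within $\Lambda(N)\varepsilon$ of $u$.

**Lemma 3.3.** Let $(f,f')$ be an $(N,\varepsilon,\delta)$-pair of proper, lower semicontinuous convex functions with bounded domains. For each minimizer $x'$ of $f'$ there is a vector $c$ with $|c|_1\le2\delta$ such that $x'$ is within $3\Lambda(N)\varepsilon$ of a minimizer of $f(x)+c\cdot x$.

*Proof.* Let $x$ minimize $f(x)+2\delta|x-x'|$, and put $u=x-x'$ and $\Lambda=\Lambda(N)$. The system (3.1) has the solution $g=0$, and $g=u$ violates each of its inequalities by at most $\varepsilon$. So there is an admissible $g$ with $|u-g|\le\Lambda\varepsilon$. Since $x'$ minimizes $f'$, inequality (3.2) gives

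$$f(x-g)\le f(x)+\delta|g| .$$

If $\delta=0$, then $x-g$ minimizes $f$ and is within $\Lambda\varepsilon$ of $x'$.

If $\delta>0$, the choice of $x$ gives

$$2|u|\le|g|+2|u-g|\le|u|+3\Lambda\varepsilon ,$$

so $|x-x'|\le3\Lambda\varepsilon$. By the subdifferential sum rule, $-c\in\partial f(x)$ for some $c$ with $|c|_1\le2\delta$. □

**Proposition 3.1.** Assume A 1) and A 2). There is a constant $K$, depending only on the matrices $A_t,W_t,D_t$, such that every $(\varepsilon,\delta)$-exact rule has the following property. For all $t,h,c$ and all states $z,z'$, each point of $\hat Y_t(c,z;h)$ is within

$$K(\varepsilon+|z-z'|)$$

of $Y_t(c',z';h)$ for some $c'$ with $|c'-c|_1\le K\delta$. The same holds with $Y_t$ and $\hat Y_t$ interchanged. In particular, $\operatorname{err}(\hat m)\le K\varepsilon$ if $\delta=0$.

*Proof.* All constants in this proof depend only on the matrices.

*Step 1: one stage of the recursion.* Given $V,c,h$, put

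$$\Phi_t[V](z,x)=c\cdot x+V(A_{t+1}x)\qquad\text{if }z\in Z_t,\ x\in X_t,\ z+W_tx\ge b_t(h),$$

and $\Phi_t[V]=+\infty$ otherwise. By Fourier–Motzkin elimination, $Z_t$ is described by inequalities whose normals depend only on $A_t$ and $D_{t-1}$.

We define direction sets backwards, starting from $N_{T+1}=\{0\}$. Let $M_t$ consist of the normals of the constraints of $\Phi_t$, their negatives, and the vectors $(0,A_{t+1}^{\mathrm T}a)$ for $a\in N_{t+1}$. Let $N_t$ be obtained from $M_t$ by eliminating $x$ as in Lemma 3.1, 5). At $t=0$ the variable $z$ is absent.

Suppose that $(V,V')$ is an $(N_{t+1},\varepsilon',\delta')$-pair of functions bounded on $Z_{t+1}$. By Lemma 3.1 there is a constant $K_1$ such that:

* $(\Phi_t[V],\Phi_t[V'])$ is an $(M_t,\varepsilon',K_1\delta')$-pair;
* the infima of these functions over $x$ form an $(N_t,\varepsilon',K_1\delta')$-pair.

The second property survives averaging over $s_t$ with a common probability measure.

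With $\varepsilon'=\delta'=0$, backward induction shows that all the functions $Q_t(\cdot\,;h)$, $V_t(\cdot\,;h)$ and $U_t(\cdot\,;h)$ are $N_t$-regular. Also $\Phi_t[V_{t+1}(\cdot\,;h)]$ is $M_t$-regular. Lemma 3.1, 4) and Lemma 3.3 therefore give

$$d_H\big(Y_t(c,z;h),Y_t(c,z';h)\big)\le K_2|z-z'| . \tag{3.4}$$

*Step 2: discretizing one more stage.* For $j=0,\dots,T$, consider the program that uses $\hat m_t$ for $t\le j$ and $m_t$ for $t>j$. Denote its expected recourse functions and decision sets by $V_t^j$ and $Y_t^j$. Then $Y_t^0=Y_t$ and $Y_t^T=\hat Y_t$.

Fix $j\ge1$. For $t\ge j$ we have $Y_t^{j-1}=Y_t^j$. Moreover,

$$V_j^{j-1}=V_j,\qquad V_j^j=U_j .$$

By Lemma 3.2, these two functions form an $(N_j,3\|N_j\|\varepsilon,\delta)$-pair for every history.

Before stage $j$, the two programs use the same discrete measures. Step 1 therefore shows, by backward induction, that

$$\big(V_{t+1}^{j-1}(\cdot\,;h),\ V_{t+1}^j(\cdot\,;h)\big)$$

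is an $(N_{t+1},K_3\varepsilon,K_3\delta)$-pair for all $t<j$ and $h\in H_t$.

Form the corresponding functions $\Phi_t$ with an arbitrary cost $c$. Take their sections at $z$, and apply Lemma 3.1, 4) and Lemma 3.3. Each point of $Y_t^j(c,z;h)$ is then within $K_4\varepsilon$ of $Y_t^{j-1}(c',z;h)$ for some $c'$ with $|c'-c|_1\le K_4\delta$. By symmetry of pairs, the same holds with $j$ and $j-1$ interchanged.

*Step 3.* Step 2 holds for every cost vector, so it can be applied successively for all $j$, in either direction. The decision moves by at most $TK_4\varepsilon$, and the cost by at most $TK_4\delta$. The change of state is supplied by (3.4). □

We can now prove the main result.

**Theorem 3.1.** Let the program (1.1)–(1.2) satisfy A 1) and A 2). For every $n\ge1$ there is an $n$-point rule with

$$\operatorname{err}(\hat m)\le C\,n^{-1/p}.$$

The constant $C$ depends only on $A_t,W_t,D_t,d_t$. It does not depend on the distributions $m_t$, the spaces $S_t$, or the functions $q_t,b_t$.

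If each $m_t$ is independent of the history, and $q_t,b_t$ depend only on $s_t$, then one quadrature per stage suffices.

*Proof.* For $n\ge6^p$, Propositions 2.1 and 3.1 give the bound $6K\rho n^{-1/p}$. For $n<6^p$, every rule satisfies the assertion if $C\ge6\max_t\operatorname{diam}X_t$. In the independent case, the functions matched in Proposition 2.1 do not depend on the earlier history, so neither need the rule. □

The following consequence is a quantitative form of discrete convergence in the sense of [9].

**Corollary 3.1.** For the rule just constructed, every optimal solution $\hat x$ of the linear program on the scenario tree satisfies

$$\max_t\ \max_{h\in H_t\text{ in the tree}}|\hat x_t(h)-\bar x_t(h)|\le C'n^{-1/p} \tag{3.5}$$

for some pointwise optimal policy $\bar x$ of (1.1)–(1.2). Conversely, every pointwise optimal $\bar x$ satisfies (3.5) for some optimal $\hat x$. The constant $C'$ depends on the same data as $C$.

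*Proof.* We may assume $n\ge6^p$ and put $\varepsilon=6\rho n^{-1/p}$. Construct $\bar x$ forwards in $t$. At a history $h$ of the tree, choose a point of $Y_t(q_t(h),A_t\bar x_{t-1};h)$ nearest to $\hat x_t(h)$. At all other histories, use any Borel selection from the decision sets.

Let $\eta_t$ be the largest deviation at stage $t$. Proposition 3.1 with $\delta=0$ gives

$$\eta_0\le K\varepsilon,\qquad\eta_t\le K(\varepsilon+\|A_t\|\eta_{t-1}),$$

and (3.5) follows. For the converse, choose nearest points in the sets $\hat Y_t$. □

**Remark 3.1.** The constant $C$ involves Hoffman constants and may be large. The construction also requires expectations of subgradients, and we make no general claim about the cost of computing them. Proposition 3.1 shows the effect of an error $\delta$ in these expectations: the estimate persists after a change of the current cost vector by at most $K\delta$.

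For $T=1$ and a finite distribution, the construction is a finite scenario reduction procedure. One solves the second-stage program for each scenario at each point of the net, obtaining a subgradient from the dual solution. One then finds a basic nonnegative solution of the matching equations.

## 4. OPTIMALITY OF THE RATE

Throughout this section $T=1$, so the decision error is $\sup_cd_H(Y_0(c),\hat Y_0(c))$. The lower bounds extend to larger $T$ by appending trivial stages. Write $e=(1,\dots,1)$. Inequalities between vectors, including strict ones, are componentwise.

Let $S_1=[0,1]^p$, and consider

$$\min\ c\cdot x+\mathsf E\,y(s),\qquad x\in[0,1]^p,\quad y(s)\in[0,1],\quad x+y(s)e\ge s. \tag{4.1}$$

This program satisfies A 1) and A 2), has state dimension $p$, and has the recourse function

$$Q(x,s)=\big(\max_j(s_j-x_j)\big)^+ .$$

**Theorem 4.1.** The following hold for the program (4.1).

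1) For every $n$ there is a distribution for which every $n$-point rule has error at least $\frac14n^{-1/p}$.

2) There is one distribution for which, for all $n$, every $n$-point rule has error at least

$$\frac{n^{-1/p}}{8(3+\log_2n)^2}.$$

The nodes need not belong to the support of the distribution.

*Proof.* Let $m$ be purely atomic. Consider a cube $a+[0,\eta]^p\subset[0,1]^p$ such that no atom $s$ has $a_j<s_j<a_j+\eta$ for any $j$. Let $w=a+\frac12\eta e$ be its centre. We claim that

$$\operatorname{err}(\hat m)<\eta/2\quad\Longrightarrow\quad\hat m\{s\le w\}=m\{s\le w\}. \tag{4.2}$$

At $\lambda=0$, the function $\lambda\mapsto Q(x+\lambda e,s)$ has right derivative $1_{\{s\le x\}}-1$ and left derivative $1_{\{s<x\}}-1$.

By the assumption on the atoms, $F=\int Q(\cdot,s)\,m(\mathrm ds)$ is affine on the diagonal from $a$ to $a+\eta e$. Choose $-c\in\partial F(w)$. The whole diagonal then lies in $Y_0(c)$, and

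$$1-c\cdot e=m\{s\le w\}.$$

If the error is less than $\eta/2$, the set $\hat Y_0(c)$ contains points $x,x'$ at distance less than $\eta/2$ from the two ends of the diagonal. Thus $x<w<x'$. The direction $e$ is feasible at $x$, and $-e$ is feasible at $x'$. Optimality of these two points gives the outer inequalities in

$$1-c\cdot e\ \le\ \hat m\{s\le x\}\ \le\ \hat m\{s\le w\}\ \le\ \hat m\{s<x'\}\ \le\ 1-c\cdot e .$$

This proves (4.2).

For 1), put $\nu=\lfloor n^{1/p}\rfloor+1$, and let $m$ be uniform on the grid $\{0,1/\nu,\dots,(\nu-1)/\nu\}^p$. Suppose the error is less than $1/(2\nu)$. By (4.2), the two distribution functions agree at the centres of all $\nu^p$ grid cubes. Both vanish at points with a negative coordinate. By inclusion–exclusion, $\hat m$ gives mass $\nu^{-p}$ to each of the disjoint boxes

$$a+\big(-\tfrac1{2\nu},\tfrac1{2\nu}\big]^p,\qquad a\text{ a grid point}.$$

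This requires $\nu^p>n$ nodes. Hence the error is at least $1/(2\nu)\ge\frac14n^{-1/p}$.

For 2), let $I_k=[1-1/k,\ 1-1/(k+1)]$ for $k\ge1$. Divide $I_k^p$ into $2^{kp}$ cubes of side $\eta_k=2^{-k}/(k(k+1))$. Let $m$ give positive mass to the lower corner of each of these cubes, for every $k$, and have no other mass.

If the error is less than $\eta_k/2$, then (4.2) holds at the centres of all cubes in $I_k^p$. These centres are the vertices of $(2^k-1)^p$ disjoint half-open boxes, each containing an atom of $m$. Inclusion–exclusion gives $n\ge(2^k-1)^p$.

Now take the least $k$ with $2^k-1>n^{1/p}$. For this $k$ the error is at least $\eta_k/2$. Since $2^k\le4n^{1/p}$ and $k+1\le3+\log_2n$, the assertion follows. □

**Remark 4.1.** With $\nu=2$, the proof shows that a decision error below $1/4$ can require $2^p$ scenarios. Objective values need far fewer. The function $Q$ takes values in $[0,1]$ and is $1$-Lipschitz in $x$. By the standard sampling bound [18, Chapter 5], $O(p\eta^{-2}\log(2/\eta))$ scenarios approximate the objective of (4.1) uniformly within $\eta\in(0,1)$.

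Freely chosen weights are also essential. Take $p=1$ and atoms at $0$ and $1/2$ with irrational probabilities. By (4.2), every rule with rational weights, in particular every empirical measure, has error at least $1/4$.

For a class of programs containing (4.1), the lower bound is sharp up to a factor independent of the dimension. We say that a two-stage program has *difference constraints* if $X_0=[0,1]^r$, the set $X_1$ is a box, and each row of $(A_1,W_1)$ has at most one entry $1$, at most one entry $-1$, and no other nonzero entries. The program (4.1) has this form, with $r=p$, after $y$ is replaced by $-y$.

We need a result of Larcher, presented in [1]. There is an absolute constant $C_0\ge1$ such that, for all $r$ and $J$, some set of at most $J$ points meets every open axis-parallel box in $[0,1]^r$ of volume greater than $C_0^r/J$.

**Theorem 4.2.** Let a two-stage program with difference constraints satisfy A 1) and A 2). For every $n$ there is an $n$-point rule with

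$$\operatorname{err}(\hat m)\le16\,C_0\,n^{-1/r}.$$

Consequently, the least number of nodes that guarantees error at most $\varepsilon$ for all such programs with $r$ first-stage variables lies between $(4\varepsilon)^{-r}$ and $\lceil(16C_0/\varepsilon)^r\rceil$.

*Proof.* If $n\le r$, the bound exceeds $1$ and is trivial. Otherwise put $J=\lfloor(n-1)/r\rfloor\ge n/(2r)$. Let $\Gamma$ be a set as in Larcher's result, with its points on the boundary of the cube discarded.

As in Proposition 2.1, choose an $n$-point rule such that

$$f(x)=V_1(A_1x),\qquad f'(x)=U_1(A_1x),\qquad x\in[0,1]^r,$$

have a common subgradient at each point of $\Gamma$. Extend both functions by $+\infty$ outside the cube.

Let $N$ consist of $0$, the vectors $\pm e_i$ and the vectors $e_i-e_j$, where the $e_i$ are the coordinate vectors. All constraint normals in the joint variables of the two stages have this form. The elimination in Lemma 3.1, 5) produces only positive multiples of vectors of the same form, and positive multiples do not change (3.1) when $\varepsilon=0$. Hence $f$ and $f'$ are $N$-regular.

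Let $x'\in\hat Y_0(c)$, and let $x$ be the point of $Y_0(c)$ nearest to $x'$ in the Euclidean norm. Put $u=x'-x$, and suppose $\eta=|u|>0$. After reflecting the cube in its centre if necessary, we may assume $\max_iu_i=\eta$.

By Chebyshev's theorem, a monic polynomial of degree $r$ has maximum modulus at least $2(\eta/4)^r$ on $[0,\eta]$. So there is $\tau\in(0,\eta)$ with

$$\prod_{i=1}^r|\tau-u_i^+|\ge(\eta/4)^r .$$

The set $I=\{i\mid u_i>\tau\}$ is nonempty, and $u_j<\tau$ for $j\notin I$. Let $B$ be the open box with sides

$$(x_i+\tau/2,\ x_i'-\tau/2)\quad(i\in I),\qquad(x_j'-\tau/2,\ x_j+\tau/2)\cap(0,1)\quad(j\notin I).$$

Sides of the first kind have length $u_i-\tau$. Sides of the second kind have length at least $\min(\tau-u_j,\tau/2)\ge(\tau-u_j^+)/2$. Thus $B$ has volume at least $(\eta/8)^r$.

Suppose that $B$ contains a point $w\in\Gamma$, and let $\pi$ be the common subgradient there. In both $w-x$ and $x'-w$, the coordinates in $I$ exceed $\tau/2$ and the others are less than $\tau/2$. For small $\lambda>0$, the vector $g=\lambda\sum_{i\in I}e_i$ is therefore $(N,0)$-admissible for both. Regularity gives

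$$f(x+g)-f(x)\le f(w)-f(w-g)\le\pi\cdot g,$$

$$f'(x'-g)-f'(x')\le f'(w)-f'(w+g)\le-\pi\cdot g .$$

Adding these inequalities and using the optimality of $x$ and $x'$, we obtain $x+g\in Y_0(c)$. For small $\lambda$, this point is closer to $x'$ in the Euclidean norm than $x$ is, a contradiction.

Hence $B$ misses $\Gamma$, and $(\eta/8)^r\le C_0^r/J$. Since $(2r)^{1/r}\le2$, it follows that $\eta\le16C_0n^{-1/r}$. Interchanging $f$ and $f'$ completes the Hausdorff estimate. The last assertion follows from this estimate and Theorem 4.1, 1). □

We end by showing that the assumption of fixed matrices cannot be dropped from Theorem 3.1.

**Example 4.1.** Let $s$ be uniform on $[0,1]$, and consider

$$\min\ c\cdot x+\mathsf E\,y(s),\qquad x\in[-1,1]^2,\quad y(s)\in[0,2],\quad y(s)\ge x_1+sx_2 .$$

Only one entry of the technology matrix is random, and the recourse is relatively complete. The expected recourse function is the restriction to the square of the sublinear function

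$$F(x)=\int_0^1(x_1+sx_2)^+\,\mathrm ds .$$

It is not polyhedral, since $F(-u,1)=(1-u)^2/2$ for $0\le u\le1$. Every finite rule gives a polyhedral sublinear function $\hat F$. A sublinear function is the support function of its subdifferential at $0$, so $\partial F(0)\ne\partial\hat F(0)$.

Choose $c$ such that $-c$ belongs to exactly one of these two sets. For the corresponding problem, $x=0$ is optimal. The other problem has a negative optimal value, so by homogeneity all its solutions lie on the boundary of the square. Thus $\operatorname{err}(\hat m)\ge1$ for every finite rule.

## REFERENCES

[1] C. Aistleitner, A. Hinrichs and D. Rudolf: On the size of the largest empty box amidst a point set. Discrete Appl. Math. *230* (2017), 146–150.

[2] J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin and R. Weismantel: Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. arXiv:2012.11742.

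[3] O. Fiedler and W. Römisch: Stability in multistage stochastic programming. Ann. Oper. Res. *56* (1995), 79–93.

[4] M. Forcier, S. Gaubert and V. Leclère: Exact quantization of multistage stochastic linear problems. SIAM J. Optim. *34* (2024), 533–562.

[5] H. Heitsch, W. Römisch and C. Strugarek: Stability of multistage stochastic programs. SIAM J. Optim. *17* (2006), 511–525.

[6] R. Henrion and W. Römisch: Problem-based optimal scenario generation and reduction in stochastic programming. Math. Programming *191* (2022), 183–205.

[7] D. S. Hochbaum and J. G. Shanthikumar: Convex separable optimization is not much harder than linear optimization. J. ACM *37* (1990), 843–862.

[8] A. J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards *49* (1952), 263–265.

[9] R. Lepp: Approximate solution of stochastic programming problems with recourse. Kybernetika *23* (1987), no. 6.

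[10] K. Murota: Discrete Convex Analysis. SIAM, Philadelphia 2003.

[11] T. Pennanen: Epi-convergent discretizations of multistage stochastic programs. Math. Oper. Res. *30* (2005), 245–256.

[12] G. Ch. Pflug and A. Pichler: Approximation of multistage stochastic processes. arXiv:2611.35763.

[13] M. I. Reiman, H. Wan and Q. Wang: Asymptotically optimal inventory control for assemble-to-order systems. arXiv:1809.08271.

[14] H. Richter: Parameterfreie Abschätzung und Realisierung von Erwartungswerten. Blätter Deutsch. Ges. Versicherungsmath. *3* (1957), 147–162.

[15] R. T. Rockafellar and R. J.-B. Wets: Variational Analysis. Springer, Berlin 1998.

[16] W. Römisch and R. Schultz: Lipschitz stability for stochastic programs with complete recourse. SIAM J. Optim. *6* (1996), 531–547.

[17] A. Shapiro: Quantitative stability in stochastic programming. Math. Programming *67* (1994), 99–108.

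[18] A. Shapiro, D. Dentcheva and A. Ruszczyński: Lectures on Stochastic Programming: Modeling and Theory. SIAM, Philadelphia 2009.
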